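# Bayesian Coresets of Bounded Size for Well-Specified Analytic Classifiers on Compact Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huggins, Campbell and Broderick suggested that a coreset for a parametric model should behave like a sufficient statistic, with a size that does not grow with the number of observations. We prove this, with a guarantee on the posterior, for all well-specified models in which the response follows an exponential family whose natural parameter is real-analytic on compact covariate and parameter sets. These include neural network classifiers with analytic activations and bounded weights. We assume neither identifiability, concavity nor nonsingular Fisher information. For arbitrary covariates in a compact subset of $\mathbb R^D$, with probability $1-\delta$, some $O(\log^D(2/\varepsilon\delta))$ weighted observations reproduce every log-likelihood ratio $\Lambda$ against the maximum likelihood estimate to within $\varepsilon(1+\Lambda)$. If the parameter is drawn from the prior, the same order of size gives posterior KL error at most $\varepsilon$ in both directions. The prior is arbitrary and the construction does not use it. The rate in $\varepsilon$ is optimal over this class, and the result fails for infinitely differentiable models. The implied constant depends on the model and is not effective, and we do not claim an efficient algorithm.

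## 1. Introduction

Most algorithms for Bayesian inference evaluate the likelihood many times, and each evaluation touches all $N$ observations. A *coreset* is a small weighted subset of the data that can be given to such an algorithm in place of the full dataset. Huggins, Campbell and Broderick [11] brought coresets into Bayesian inference, treating logistic regression with a bounded parameter and an arbitrary prior. They suggested that, because the model is parametric, the coreset should act as an approximately sufficient statistic of bounded size. They also expected the approach to extend to other models.

The guarantee in [11] is a relative error in the log-likelihood, a notion that has since been studied in depth [1, 14]. Since the log-likelihood is typically of order $N$, a fixed relative error does not control the posterior. Indeed, Campbell [3] showed that, under regularity conditions, importance sampling of $M$ points has KL error of order at least $N/M$.

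Later constructions optimize the weights [4, 5], and the general guarantees on their KL error use sizes that grow with $N$. Naik, Rousseau and Campbell [15] need order $\log N$ points under smoothness and strong concavity. Campbell [3] allows multimodal and unidentifiable models, and obtains bounded KL error from $\operatorname{polylog}N$ points under subexponentiality and alignment hypotheses. Polynomial approximation of the log-likelihood [10] needs no concavity, but its degree grows like $\log N$. For the models considered here it leads to size $\log^D N$, where $D$ is the covariate dimension.

In a regular model the dependence on $N$ can be removed asymptotically by matching a gradient and a Hessian. Singular models, such as neural networks [17], pose a different problem. Consider the logit $a\tanh(v\cdot x)$ when the true $a$ is near zero. The posterior of $v$ does not concentrate, and it depends on the entire random function
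$$v\mapsto\sum_n(Y_n-\tfrac12)\tanh(v\cdot X_n).$$
This function has size $\sqrt N$ and ranges over an infinite-dimensional space. A coreset of total weight about $N$ must reproduce it to relative precision $N^{-1/2}$.

We show that a bounded number of observations can nevertheless do so. Our results concern exponential-family responses whose natural parameter is analytic on compact covariate and parameter sets. The covariates are otherwise arbitrary, and the responses are independent.

- If the model is well specified, then with probability $1-\delta$ some $O(\log^D(2/\varepsilon\delta))$ weighted observations approximate all log-likelihood ratios to tolerance $\varepsilon$. Misspecification enters only inside the logarithm (Theorem 3.2).
- If the parameter is drawn from the prior, whatever the prior is, that order of size gives KL error at most $\varepsilon$ in both directions (Corollary 3.4).
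- The dependence on $\varepsilon$ and on misspecification is optimal over the class (Theorem 3.5). Analyticity cannot be weakened to infinite differentiability (Proposition 3.6).

To our knowledge, these are the first posterior guarantees with size independent of $N$ for a general class of singular classifiers. They are results about size: the constants depend on the model and are not effective.

The proof has two parts. The first is a normal form showing that, on every design and at every scale, an analytic model resembles a linear model with analytically varying coefficients. It uses Grauert–Hironaka division [2] and a normalization device from subanalytic geometry and the theory of Bautin ideals [7, 18]. The second part reweights nearby observations so that their noise cancels, while retaining the small component of the noise that the posterior depends on. It builds on moment matching within cells [9], survey calibration [8], Carathéodory reduction [13] and offset empirical processes [12]. The rate $\log^D(1/\varepsilon)$ also appears in the different problem of compressing the width of an analytic network [16]. The appendices contain all proofs.

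## 2. Problem Setting

Let $\mathcal X\subset\mathbb R^D$ and $\Theta\subset\mathbb R^P$ be compact. An *analytic model* is a likelihood
$$p(y\mid x,\theta)=\exp\{y\cdot h(x,\theta)-A(h(x,\theta))\}$$
with the following properties.

- $A$ is the log-partition function of a minimal exponential family on $\mathbb R^q$.
- $h$ is real-analytic on an open set containing $\mathcal X\times\Theta$.
- $h(\mathcal X\times\Theta)$ lies in a fixed compact convex subset $\mathcal H$ of the interior of the natural parameter space.

Every classifier with finitely many classes and positive analytic class probabilities has this form, with $h$ the vector of log odds. Examples are logistic and probit regression, and networks built from tanh, softplus, GELU or softmax layers. Poisson and Gaussian regression on such networks are also covered. Throughout, $c$ and $C$ are positive constants that depend only on the model, including $\mathcal H$, and may change from line to line. We write $|\cdot|$ for Euclidean and Frobenius norms, and $|\alpha|$ for the degree of a multi-index.

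The covariates $X_1,\dots,X_N\in\mathcal X$ are fixed and arbitrary. The responses $Y_n$ are independent draws from the exponential family with natural parameters $\eta_n\in\mathcal H$. Write $h_n(\theta)=h(X_n,\theta)$. The *misfit* is
$$\kappa=\min_{\theta\in\Theta}\Big(\sum_n|\eta_n-h_n(\theta)|^2\Big)^{1/2}.$$
It is zero when the model is well specified, and it is always at most $C\sqrt N$.

For weights $\gamma\in[0,\infty)^N$, let $\mathcal L_\gamma(\theta)=\sum_n\gamma_n\log p(Y_n\mid X_n,\theta)$. The *size* of $\gamma$ is its number of nonzero entries. We omit the subscript when all weights equal one. Let $\hat\theta$ maximize $\mathcal L$, and put
$$\Lambda(\theta)=\mathcal L(\hat\theta)-\mathcal L(\theta),\qquad \Lambda_\gamma(\theta)=\mathcal L_\gamma(\hat\theta)-\mathcal L_\gamma(\theta).$$
We call $\gamma$ a *deviance $\varepsilon$-coreset* if
$$-\varepsilon\le\Lambda_\gamma(\theta)-\Lambda(\theta)\le\varepsilon\,(1+\Lambda(\theta))\qquad\text{for all }\theta\in\Theta.\tag{2.1}$$

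Like the definition in [11], this one is uniform in $\theta$ and does not involve the prior. The difference is that error is measured against $1+\Lambda$, which is small at plausible parameters. Given a prior $\pi_0$, let $\mathcal E_\gamma=\int e^{\mathcal L_\gamma}d\pi_0$ be the marginal likelihood and $d\pi_\gamma=e^{\mathcal L_\gamma}d\pi_0/\mathcal E_\gamma$ the posterior.

**Proposition 2.1.** *Let $\gamma$ be a deviance $\varepsilon$-coreset and let $b=\mathcal L_\gamma(\hat\theta)-\mathcal L(\hat\theta)$. For every prior,*
$$\max\Big\{\mathrm{KL}(\pi\|\pi_\gamma),\ \mathrm{KL}(\pi_\gamma\|\pi),\ \sup\log\frac{d\pi_\gamma}{d\pi},\ |\log\mathcal E_\gamma-\log\mathcal E-b|\Big\}\le\varepsilon\,(2+\mathbb E_\pi\Lambda).$$

Since $b$ does not depend on the prior, the coreset also approximates log Bayes factors between submodels with additive error.

## 3. Coresets for Analytic Models

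### 3.1. Coreset Construction

Define the distance between two parameters on the design by
$$t(\theta,\theta')=\Big(\sum_n|h_n(\theta)-h_n(\theta')|^2\Big)^{1/2}.$$
In a linear model, the normalized differences $(h_n(\theta)-h_n(\theta'))/t$ lie in a space of bounded dimension. This fails for singular models. The following lemma provides a substitute.

**Lemma 3.1 (normal form).** *For every analytic model there are $m$ and $C$ with the following property. For every $N$ and every design there exist $u_n\in[-\frac12,\frac12]^D$ and $G_n\in\mathbb R^m$ with $\sum_n|G_n|^2\le1$, such that for all $\theta,\theta'\in\Theta$ and all $n$,*
$$\Delta_n:=h_n(\theta)-h_n(\theta')=t\sum_{\alpha\in\mathbb N^D}u_n^\alpha\,a_\alpha G_n,\tag{3.1}$$
$$A(h_n(\theta))-A(h_n(\theta'))-\nabla A(h_n(\theta'))\cdot\Delta_n=t^2\sum_{\alpha\in\mathbb N^D}u_n^\alpha\,G_n^\top b_\alpha G_n.\tag{3.2}$$
*Here $t=t(\theta,\theta')$. The matrices $a_\alpha\in\mathbb R^{q\times m}$ and $b_\alpha\in\mathbb R^{m\times m}$ depend on $\theta,\theta'$ but not on $n$, and satisfy $\sum_\alpha(|a_\alpha|+|b_\alpha|)\le C$.*

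The vector $u_n$ is a local coordinate for $X_n$. The number $|G_n|^2$ measures the influence of observation $n$, much as the sensitivity does in [11].

Let $\hat r_n=Y_n-\nabla A(h_n(\hat\theta))$ be the fitted residual, and define
$$\xi_n=(\hat r_nG_n^\top,\ G_nG_n^\top).$$
By Lemma 3.1, a coreset need only preserve the moments $\sum_nu_n^\alpha\xi_n$. Carathéodory's theorem preserves finitely many moments exactly. Given nonnegative weights $v_i$ and vectors $\Phi_i\in\mathbb R^p$, it yields nonnegative weights of size at most $p$ with the same weighted sum. We denote the result by $\mathrm{Reduce}(v;\Phi)$.

Applying this directly to the moments of degree at most $k$ gives an error bound of order $2^{-k}\sum_n|\xi_n|$. The sum can be of order $\sqrt N$, which would force $k$ to be of order $\log N$. Algorithm 1 avoids this by first smoothing the residuals. It then reweights small cells of observations to imitate the smoothed residuals, and finally applies Carathéodory's theorem to whole cells.

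---

**Algorithm 1.** Construction of a deviance coreset

**Input:** data, an integer $k\ge1$, a tolerance $\varepsilon\in(0,1)$.

1. *Normal form.* Obtain $\hat\theta$ and $(u_n,G_n)$. Reorder the data so that $|G_1|\ge|G_2|\ge\cdots$. Call the indices $n<2^k$ the *head* and the others the *tail*.

2. *Smoothing.* On the head, set $s_n=\hat r_n$. On the tail, let $s_n$ be the fitted values from least squares regression of $\hat r_n$ on $(u_n^\alpha G_n)_{|\alpha|\le k}$. Put $\tilde\xi_n=(s_nG_n^\top,G_nG_n^\top)$.

3. *Cells.* Make each head index a cell $I$, with $v_n=1$ and $\bar e_I=0$. For $j\ge k$, partition $[-\frac12,\frac12]^D$ into cubes of side $2^{-\lfloor j/(4D)\rfloor}$. The indices $2^j\le n<2^{j+1}$ whose $u_n$ lie in one cube form a cell of *level* $j$.

4. *Calibration.* For each tail cell $I$, of level $j$, choose $(v_n)_{n\in I}$ attaining
$$e_I=\min_{v\in[0,2]^I}\Big|\Big(\sum_{n\in I}u_n^\beta(v_n\xi_n-\tilde\xi_n)\Big)_{|\beta|<4D}\Big|.$$
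Replace these weights by $\mathrm{Reduce}(v;\Phi)$, where $\Phi_n=((u_n^\beta\xi_n)_{|\beta|<4D},\,|\xi_n|)$. Set $\bar e_I=e_I+2^{-j}\sum_{n\in I}(|\xi_n|+|\tilde\xi_n|)$.

5. *Selection of cells.* For every cell set
$$\tau_I=\bar e_I+2^{-k}\sum_{n\in I}|\tilde\xi_n|,\qquad \Psi_I=\Big(\Big(\sum_{n\in I}v_nu_n^\alpha\xi_n\Big)_{|\alpha|\le k},\ \tau_I\Big).$$
Let $\lambda=\mathrm{Reduce}(\mathbf 1;\Psi)$, and put $w_n=\lambda_Iv_n$ for $n\in I$.

6. **Return** $\gamma=w/(1-\varepsilon/4)$.

---

All ties are broken measurably. The normal form and the ordering are chosen from the covariates alone.

**Theorem 3.2.** *For every analytic model there is a constant $C$ such that the following holds. Let $\varepsilon,\delta\in(0,1)$. Let $N$ and the covariates be arbitrary, and let the responses be independent, as in Section 2, with misfit $\kappa$. The output of Algorithm 1 has size at most $Ck^D$. If $k\ge C\log\frac{2+\kappa}{\varepsilon\delta}$, then with probability at least $1-\delta$ it is a deviance $\varepsilon$-coreset. In particular, with that probability there is a deviance $\varepsilon$-coreset of size*
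$$O\Big(\log^D\frac{2+\kappa}{\varepsilon\delta}\Big).$$

**Remark 3.3.** The algorithm uses neither the prior nor the true parameter. Steps 2–6 consist of linear algebra and box-constrained least squares. Step 1 requires a global maximizer of the likelihood and the normal form, and we give no efficient method for finding either. The proof of Lemma 3.1 is by compactness, so it supplies no numerical value for $C$.

### 3.2. Posterior Approximation Quality

To apply Proposition 2.1 we must bound $\mathbb E_\pi\Lambda$. In a well-specified analytic model, the expectation of $\Lambda$ at the true parameter is bounded uniformly in $N$ and in the design (Lemma C.1). Compactness matters here: in logistic regression with an unbounded parameter, this expectation can grow like $\log N$ [6].

**Corollary 3.4.** *Fix an analytic model and $\varepsilon,\delta\in(0,1)$. There is a choice of inputs to Algorithm 1, depending only on these, for which the output has size at most $C\log^D(2/\varepsilon\delta)$ and the following holds. For every $N$, every design and every prior $\pi_0$ on $\Theta$, if $\theta^*\sim\pi_0$ and the responses are drawn from the model at $\theta^*$, then with probability at least $1-\delta$,*
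$$\mathrm{KL}(\pi\|\pi_\gamma)\le\varepsilon,\qquad \mathrm{KL}(\pi_\gamma\|\pi)\le\varepsilon,\qquad \pi_\gamma\le e^{\varepsilon}\pi .$$

The prior may be discrete or spike-and-slab, and it may depend on $N$.

If the true parameter is fixed rather than drawn from the prior, Theorem 3.2 and Proposition 2.1 still apply. One can then use the inequality $\mathbb E_\pi\Lambda\le\mathcal L(\hat\theta)-\log\mathcal E$, which follows from $\mathrm{KL}(\pi\|\pi_0)\ge0$. For a classifier on a parameter ball, with prior density bounded below, the right side is $O(\log N)$ because $\mathcal L$ is $CN$-Lipschitz. For fixed KL accuracy and failure probability, this gives size $O((\log\log N)^D)$ at every true parameter.

### 3.3. Size Lower Bounds

The rates above cannot be improved over the class of analytic models. Part (a) of the next theorem applies even to constructions that know the prior. By Pinsker's inequality it matches the dependence on $\varepsilon$ in Corollary 3.4.

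**Theorem 3.5.** *For every $D$ there are $c>0$ and two analytic binary classification models with the following properties.*

*(a) In the first model, for every $\varepsilon<c$ and for arbitrarily large $N$, there are a design and a prior for which the following holds. When the parameter and labels are drawn from the Bayesian model, with probability at least $0.9$ every $\gamma$ with $\mathrm{TV}(\pi_\gamma,\pi)\le\varepsilon$ has size at least $c\log^D(1/\varepsilon)$.*

*(b) In the second model, for arbitrarily large $N$, there are a design and label distributions with $\kappa$ of order $\sqrt N$ such that, with probability at least $0.9$, every deviance $1$-coreset has size at least $c\log^DN$.*

Being parametric, compact and smooth is not enough for bounded size. The following result applies to the ReLU activation, and also to the infinitely differentiable activation $\sigma(s)=e^{-1/s}\mathbf 1\{s>0\}$.

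**Proposition 3.6.** *Let $\sigma$ be continuous, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Consider binary classification with logit $a\,\sigma(v\cdot x-b)$, where $x,v\in\mathbb R^2$ and $|x|,|v|,|a|,|b|\le1$. For every $M$ there are a design and a prior for which the following holds. When the parameter and labels are drawn from the Bayesian model, with probability at least $0.9$ every $\gamma$ of size at most $M$ has $\mathrm{TV}(\pi_\gamma,\pi)\ge1/64$.*

We leave open how large the constant in Theorem 3.2 is for specific architectures. We also do not address the streaming setting, since Algorithm 1 uses the estimate $\hat\theta$ from the whole dataset.

## Appendix A. Posterior and Marginal Likelihood Approximation

*Proof of Proposition 2.1.* Let $g=\Lambda_\gamma-\Lambda$. Then
$$\frac{d\pi_\gamma}{d\pi}=\frac{e^{-g}}{\mathbb E_\pi e^{-g}},\qquad \log\mathcal E_\gamma-\log\mathcal E-b=\log\mathbb E_\pi e^{-g}.$$
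By (2.1) and Jensen's inequality,
$$-\varepsilon(1+\mathbb E_\pi\Lambda)\le-\mathbb E_\pi g\le\log\mathbb E_\pi e^{-g}\le\varepsilon.$$
This bounds the error in the marginal likelihood. Since $-g\le\varepsilon$, it also bounds $\log(d\pi_\gamma/d\pi)$ from above, and hence $\mathrm{KL}(\pi_\gamma\|\pi)$. Finally, $\mathrm{KL}(\pi\|\pi_\gamma)=\mathbb E_\pi g+\log\mathbb E_\pi e^{-g}\le\varepsilon(2+\mathbb E_\pi\Lambda)$. ∎

## Appendix B. The Normal Form

In this appendix $y$ and $z$ denote auxiliary parameters, and constants may depend on the series under discussion.

For $\rho\in(0,\infty)^p$, let $\mathcal B_\rho$ be the Banach algebra of real power series $f=\sum f_\alpha x^\alpha$ with
$$\|f\|_\rho=\sum_\alpha|f_\alpha|\rho^\alpha<\infty.$$
A scalar radius applies to every coordinate. A series is *convergent* if it lies in some $\mathcal B_\rho$. If $F(x,z)\in\mathcal B_{(\rho,\omega)}$ and $|z_i|\le\omega_i$ for all $i$, then $\|F(\cdot,z)\|_\rho\le\|F\|_{(\rho,\omega)}$, and $F(\cdot,z)\in\mathcal B_\rho$ depends continuously on $z$.

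In each dimension $p$, fix positive reals $\ell_1,\dots,\ell_p$ that are linearly independent over $\mathbb Q$. The *initial exponent* of $f\ne0$ is the exponent $\beta$ with $f_\beta\ne0$ that minimizes $\ell\cdot\beta$. For convergent $f$, dominated convergence gives
$$\|f-f_\beta x^\beta\|_{\rho}=o(\rho^\beta)\qquad\text{for }\rho=(\sigma^{\ell_1},\dots,\sigma^{\ell_p}),\ \sigma\downarrow0.\tag{B.1}$$

We use Dickson's lemma, which states that every subset of $\mathbb N^p$ has finitely many minimal elements in the coordinatewise order. Consequently, there is no infinite sequence with $\beta_j\notin\beta_i+\mathbb N^p$ for all $i<j$.

The first lemma is the classical division theorem.

**Lemma B.1.** *Let $f_1,\dots,f_s\in\mathcal B_\rho$ satisfy $\|f_i-c_ix^{\beta_i}\|_\rho\le\frac12|c_i|\rho^{\beta_i}$, where $c_i\ne0$. Put $U_i=\bigcup_{j\le i}(\beta_j+\mathbb N^p)$. Call a representation $g=\sum_iq_if_i+r$ in $\mathcal B_\rho$ reduced if the exponents of $x^{\beta_i}q_i$ lie in $U_i\setminus U_{i-1}$ and those of $r$ lie outside $U_s$. Every $g\in\mathcal B_\rho$ has a reduced representation, and every reduced representation satisfies*
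$$\sum_i|c_i|\rho^{\beta_i}\|q_i\|_\rho+\|r\|_\rho\le2\|g\|_\rho.$$

*Proof.* Each $v\in\mathcal B_\rho$ splits uniquely as $v=\sum_ic_ix^{\beta_i}q_i+r$ with the stated supports, and $\|v\|_\rho$ equals the left side of the inequality. The linear map $Tv=\sum_iq_if_i+r$ satisfies $\|T-\mathrm{Id}\|\le\frac12$. Hence it is invertible, with $\|T^{-1}\|\le2$. ∎

Next we show that normalizing a sequence from an analytic family produces, along a subsequence, a sequence from another analytic family.

**Lemma B.2.** *Let $F(x,z)\in\mathcal B_{(\rho,\omega)}$, and let $z_\nu\to0$ with $F(\cdot,z_\nu)\ne0$. There are a series $E(x,z,s)\in\mathcal B_{(\rho,\omega',1)}$ and vectors $s_\nu\to0$ such that, along a subsequence,*
$$E(\cdot,z_\nu,s_\nu)=F(\cdot,z_\nu)/\|F(\cdot,z_\nu)\|_\rho.$$
*In particular, these series converge in $\mathcal B_\rho$ to $E(\cdot,0,0)$, which has norm one.*

*Proof.* Write $F=\sum_\alpha F_\alpha(z)x^\alpha$. Let $\mathcal I$ be the ideal generated by the $F_\alpha$ in the ring of convergent series in $z$. By Dickson's lemma there are nonzero $f_1,\dots,f_l\in\mathcal I$ such that the initial exponent of every nonzero member of $\mathcal I$ dominates that of some $f_i$.

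By (B.1), Lemma B.1 applies to the $f_i$ at some radius $\omega'\le\omega$. Divide $F_\alpha$ by them. The remainder belongs to $\mathcal I$ and has no exponent in $U_l$, so it is zero. The quotients have norm at most $C\|F_\alpha\|_\omega$. Multiplying by $x^\alpha$ and summing gives
$$F(x,z)=\sum_{i\le l}f_i(z)Q_i(x,z),\qquad Q_i\in\mathcal B_{(\rho,\omega')}.$$

Each $f_i$ is a finite combination of the $F_\alpha$ with convergent coefficients. Therefore $|f_i(z)|\le C\|F(\cdot,z)\|_\rho$ near zero. Along a subsequence we can write $f_i(z_\nu)/\|F(\cdot,z_\nu)\|_\rho=\bar s_i+s_{\nu,i}$ with $s_\nu\to0$. Take $E=\sum_i(\bar s_i+s_i)Q_i$. ∎

The next proposition is the main algebraic step. Its bound does not depend on how the members of the family are scaled.

**Proposition B.3.** *Let $K(x,y)$ be a convergent series. For every sufficiently large integer $\nu$ the following holds. Every finite set $S$ of series of the form $aK(\cdot,y)$, with $a\in\mathbb R$ and $|y|\le1/\nu$, contains at most $\nu$ elements $g_i$ such that each $g\in S$ can be written as*
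$$g=\sum_iq_ig_i,\qquad\sum_i\|q_i\|_{1/\nu}\le\nu.$$

*Proof.* Suppose that for infinitely many $\nu$ there is a counterexample $S_\nu$. Fix a pair $(a,y)$ for each of its members. We pass to subsequences freely.

For each $s\ge0$ we construct the following objects:

- elements $g_{1,\nu},\dots,g_{s,\nu}\in S_\nu$ and vectors $z_\nu\to0$;
- a radius $\rho$ and a constant $C$, both independent of $\nu$;
- series $F(x,y,z)$ and $E_1(x,z),\dots,E_s(x,z)$, independent of $\nu$, with finite norm at radius $\rho$ in $x$ and some positive radius in the other variables.

Write
$$\mathcal M_\nu=\Big\{\sum_{i\le s}q_ig_{i,\nu}:\sum_i\|q_i\|_\rho\le C\Big\},\qquad \mu_\nu=\max_{aK(\cdot,y)\in S_\nu}\|aF(\cdot,y,z_\nu)\|_\rho.$$
The objects will satisfy three conditions, with $U_i$ as in Lemma B.1.

1. Each $E_i(\cdot,0)$ is nonzero, with initial exponent $\beta_i\notin U_{i-1}$. No $x$-exponent of $F$ lies in $U_s$.
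2. For every member of $S_\nu$, we have $aK(\cdot,y)-aF(\cdot,y,z_\nu)\in\mathcal M_\nu$.
3. For every $i\le s$, we have $\mu_\nu E_i(\cdot,z_\nu)\in\mathcal M_\nu$.

For $s=0$, take $F=K$. Now suppose that stage $s$ has been constructed.

*Choosing a new generator.* For large $\nu$ we have $\mu_\nu>0$. Otherwise condition 2 would give $S_\nu\subset\mathcal M_\nu$, and $S_\nu$ would not be a counterexample. Let $g_{s+1,\nu}=a_\nu K(\cdot,y_\nu)$ attain the maximum defining $\mu_\nu$. Since $(y_\nu,z_\nu)\to0$, Lemma B.2 provides a series $E_{s+1}$ and vectors $z'_\nu\to0$, containing $z_\nu$ as a subvector, with
$$a_\nu F(\cdot,y_\nu,z_\nu)=\pm\mu_\nu E_{s+1}(\cdot,z_\nu').$$
The limit $E_{s+1}(\cdot,0)$ is nonzero and has no exponent in $U_s$. Thus $\beta_{s+1}\notin U_s$. Include $g_{s+1,\nu}$ among the generators of $\mathcal M_\nu$ and increase $C$ by one. Condition 2 then shows that condition 3 holds for $i=s+1$ as well.

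*Dividing.* Regard all the $E_i$ as series in $(x,y,z')$, and let $c_i$ be the coefficient of $x^{\beta_i}$ in $E_i(\cdot,0)$. By (B.1), choose $\rho'\le\rho$ with
$$\|E_i(\cdot,0)-c_ix^{\beta_i}\|_{\rho'}\le\tfrac14|c_i|(\rho')^{\beta_i}\qquad(i\le s+1).$$
Then choose the radii of $(y,z')$ so small that $E_i-E_i(\cdot,0)$ obeys the same bound. Lemma B.1, applied in all variables with exponents $(\beta_i,0,0)$, gives a reduced representation
$$F=\sum_{i\le s+1}Q_iE_i+F'.$$
No $x$-exponent of $F'$ lies in $U_{s+1}$, so condition 1 holds for $F'$.

For large $\nu$ we may substitute $(y,z'_\nu)$, for any member of $S_\nu$. Substitution preserves the hypothesis of Lemma B.1. It also preserves the support conditions, which involve only $x$-exponents. The estimate in that lemma, now in the variable $x$ alone, yields
$$\sum_i\|aQ_i(\cdot,y,z_\nu')\|_{\rho'}+\|aF'(\cdot,y,z_\nu')\|_{\rho'}\le C'\mu_\nu.$$
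After this substitution,
$$aF-aF'=\sum_i(aQ_i/\mu_\nu)(\mu_\nu E_i).$$
By condition 3, this is a combination of the $g_{i,\nu}$ with uniformly bounded coefficients. Hence condition 2 holds for $F'$ at radius $\rho'$, with a larger constant. The new maximum is at most $C'\mu_\nu$, so condition 3 also persists. This completes stage $s+1$.

The construction yields an infinite sequence with $\beta_{s+1}\notin U_s$ for all $s$, contradicting Dickson's lemma. ∎

*Proof of Lemma 3.1.* Consider the functions $x\mapsto h(x,\theta)_i-h(x,\theta')_i$, indexed by the compact set $\Theta^2\times\{1,\dots,q\}$.

*Local charts.* Fix $x_0\in\mathcal X$. Apply Proposition B.3 near each index and take a finite subcover of the index set. Splitting a given finite set $S$ according to this cover, we obtain an integer $\nu(x_0)$ for which the conclusion of the proposition holds for all finite sets of multiples of these functions, expanded about $x_0$.

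The left side of (3.2) equals $\Delta_n^\top B(X_n,\theta,\theta')\Delta_n$, where
$$B(x,\theta,\theta')=\int_0^1(1-s)\,\nabla^2A\big(sh(x,\theta)+(1-s)h(x,\theta')\big)\,ds.$$
This function is analytic near $\mathcal X\times\Theta^2$. By compactness, we can increase $\nu(x_0)$ so that the expansions of $h$ and $B$ about $x_0$ represent them on the cube of half-width $1/\nu(x_0)$, with norms bounded uniformly in $\theta,\theta'$.

Cover $\mathcal X$ by finitely many cubes with centers $x_l$ and half-widths $1/(2\nu_l)$, where $\nu_l=\nu(x_l)$. Put $m=\sum_l\nu_l$. None of these choices depends on the design. Assign each $X_n$ to a cube $l(n)$ containing it, and set $u_n=\nu_{l(n)}(X_n-x_{l(n)})$. In the variable $u$, the norm $\|\cdot\|_{1/\nu_l}$ is the sum of the absolute values of the coefficients.

*Proof of (3.1).* If $t=0$, take all matrices to be zero. Let $S$ consist of the functions
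$$x\mapsto\frac{h(x,\theta)_i-h(x,\theta')_i}{t(\theta,\theta')},\qquad t(\theta,\theta')>0.$$
Each $g\in S$ satisfies $\sum_ng(X_n)^2\le1$. Given a finite $S'\subset S$, choose generators $g_{l,1},\dots,g_{l,\nu_l}\in S'\cup\{0\}$ on each cube, and put
$$G_n=m^{-1/2}\big(\mathbf 1\{l(n)=l\}\,g_{l,j}(X_n)\big)_{l,j}.$$
Then $\sum_n|G_n|^2\le1$. Every $g\in S'$ has a representation
$$g(X_n)=\sum_\alpha u_n^\alpha\,a_\alpha\cdot G_n\quad\text{for all }n,\qquad\sum_\alpha|a_\alpha|\le C,\tag{B.2}$$
where $C$ depends only on the model.

For fixed $g$, the set of arrays $(G_n)$ in the unit ball for which (B.2) is possible is closed. Indeed, the admissible coefficient sequences form a compact set under coordinatewise convergence, and the sums are continuous on it because $|u_n^\alpha|\le2^{-|\alpha|}$. These closed sets have the finite intersection property. Hence one array works for all $g\in S$, which proves (3.1).

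*Proof of (3.2).* The preceding argument can be carried out within the closed set of arrays for which each $G_n$ is supported on block $l(n)$. Let $a_l(u)$ be block $l$ of $\sum_\alpha u^\alpha a_\alpha$, and let $B_l(u)$ be the expansion of $B$ on cube $l$. Take $\sum_\alpha u^\alpha b_\alpha$ to be block diagonal with blocks $a_l^\top B_la_l$. Its coefficient norm is bounded by submultiplicativity. ∎

## Appendix C. Main Results

Let $r_n=Y_n-\nabla A(\eta_n)$ be the true residuals, which are independent and centered. On $\mathcal H$ we have $c\,\mathrm{Id}\preceq\nabla^2A\preceq C\,\mathrm{Id}$. Since $A$ is bounded on a neighborhood of $\mathcal H$, we also have $\mathbb Ee^{c|r_n|}\le2$. Hölder's inequality between the first, second and fourth moments then gives $c_0>0$ with
$$\mathbb E|r_n\cdot f|\ge4c_0|f|\qquad\text{for all }f\in\mathbb R^q.\tag{C.1}$$

For an array $\zeta=(\zeta_n)$, write
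$$\|\zeta\|^2=\sum_n|\zeta_n|^2,\qquad\|\zeta\|_*=\sup_{\alpha\in\mathbb N^D}\Big|\sum_nu_n^\alpha\zeta_n\Big|.$$
Let $\theta^*$ attain the minimum defining $\kappa$. Define
$$Z=\sum_\alpha\Big|\sum_nu_n^\alpha r_nG_n^\top\Big|,\qquad R=1+\kappa+Z,\qquad d_n=\hat r_n-r_n.$$

**Lemma C.1.** *We have $\mathbb EZ^2\le C$. Moreover,*
$$\Lambda(\theta^*)\le CR^2,\qquad\|d\|\le CR,\qquad t(\theta,\hat\theta)^2\le C(R^2+\Lambda(\theta))\quad\text{for all }\theta.$$

*Proof.* The term of $Z$ indexed by $\alpha$ has $L^2$ norm at most $C2^{-|\alpha|}$. Summing gives $\mathbb EZ^2\le C$.

Put $\Delta_n=h_n(\theta)-h_n(\theta^*)$ and $t=t(\theta,\theta^*)$. By (3.1),
$$\Big|\sum_nr_n\cdot\Delta_n\Big|\le CZt.\tag{C.2}$$
The array $\nabla A(\eta_n)-\nabla A(h_n(\theta^*))$ has norm at most $C\kappa$. Strong convexity of $A$ on $\mathcal H$ therefore gives
$$-\Lambda(\theta)\le\mathcal L(\theta)-\mathcal L(\theta^*)\le CRt-ct^2\le C'R^2-\tfrac c2t^2.$$
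Taking $\theta=\hat\theta$ bounds $\Lambda(\theta^*)$ and shows that $t(\hat\theta,\theta^*)\le CR$. The bound on $t(\theta,\hat\theta)$ follows from the same display and the triangle inequality. Finally, $\|d\|\le C(\kappa+t(\hat\theta,\theta^*))\le CR$. ∎

The next lemma shows that smoothing changes the moments very little, and that the total size of the smoothed array does not depend on $N$.

**Lemma C.2.** *The smoothed residuals satisfy*
$$\mathbb E\sum_{n\ge2^k}|s_n|^2\le Ck^D(1+\kappa)^2,\qquad\mathbb E\sum_n|\tilde\xi_n|\le C2^{k/2}(1+\kappa),\qquad\mathbb E\|\xi-\tilde\xi\|_*\le C2^{-k/2}(1+\kappa).$$

*Proof.* On the tail, $s=\Pi r+\Pi d$. Here $\Pi$ is an orthogonal projection of rank at most $Ck^D$, applied to each response coordinate, and it depends only on the covariates. Thus $\mathbb E\|\Pi r\|^2\le Ck^D$, and Lemma C.1 gives the first bound.

Including the head gives $\mathbb E\|s\|^2\le C2^k(1+\kappa)^2$. By Cauchy–Schwarz, $\sum_n|\tilde\xi_n|\le\|s\|+1$, which proves the second bound.

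The only component of the $\alpha$th moment of $\xi-\tilde\xi$ that can be nonzero is
$$\sum_{n\ge2^k}u_n^\alpha\,(\Pi^\perp r+\Pi^\perp d)_n\,G_n^\top.$$
It vanishes for $|\alpha|\le k$ by the normal equations. For $|\alpha|>k$, the part involving $d$ has norm at most $2^{-k}\|d\|$. The part involving $r$ has $L^2$ norm at most $C2^{-|\alpha|}$, since $\Pi^\perp$ is a deterministic self-adjoint contraction. The third bound follows from $\sum_{|\alpha|>k}2^{-|\alpha|}\le C2^{-k/2}$. ∎

We now show that nonnegative weights on the actual observations can imitate the smoothed residuals. This is where the noise in the responses helps.

**Lemma C.3.** *We have $\mathbb E\sum_I\bar e_I\le C2^{-k/5}(1+\kappa)^2$.*

*Proof.* Fix a cell $I$ of level $j$. It depends only on the covariates and has at most $2^j$ members. The ordering in Step 1 gives $|G_n|\le n^{-1/2}\le2^{-j/2}$ on $I$.

*Duality.* For $\omega=(P_\beta,Q_\beta)_{|\beta|<4D}$, with $P_\beta\in\mathbb R^{q\times m}$ and $Q_\beta\in\mathbb R^{m\times m}$, put
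$$f_n=\sum_\beta u_n^\beta P_\beta G_n,\qquad g_n=\sum_\beta u_n^\beta G_n^\top Q_\beta G_n.$$
These are linear in $\omega$, and $|f_n|+|g_n|\le C2^{-j/2}|\omega|$. The minimax theorem and the identity $\min_{0\le v\le2}vx=x-|x|$ give
$$e_I=\max_{|\omega|\le1}\sum_{n\in I}\Big[(\hat r_n-s_n)\cdot f_n-|\hat r_n\cdot f_n+g_n|\Big].$$
Let $z_n=2|d_n|+|s_n|$. Each summand is at most $r_n\cdot f_n-|r_n\cdot f_n+g_n|+z_n|f_n|$. Since $z_n\le c_0+z_n^2/(4c_0)$,
$$e_I\le\max_{|\omega|\le1}\sum_{n\in I}V_n(\omega)+C2^{-j/2}\sum_{n\in I}z_n^2,\tag{C.3}$$
where
$$V_n(\omega)=r_n\cdot f_n-|r_n\cdot f_n+g_n|+c_0|f_n|.$$
For fixed $\omega$ the $V_n$ are independent, since they involve neither $\hat\theta$ nor $s$.

*Negative drift.* Jensen's inequality gives $|g_n|\le\mathbb E|r_n\cdot f_n+g_n|$. Hence $\mathbb E|r_n\cdot f_n|\le2\,\mathbb E|r_n\cdot f_n+g_n|$, and (C.1) yields $\mathbb EV_n\le-c_0|f_n|$. Also,
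$$|V_n-\mathbb EV_n|\le2|f_n|\,(|r_n|+\mathbb E|r_n|).$$
Take $\nu=c2^{j/2}$ with $c$ sufficiently small. The exponential moment bound on $r_n$ gives, for $|\omega|\le1$,
$$\mathbb Ee^{\nu V_n(\omega)}\le\exp\big(-c_0\nu|f_n|+C\nu^2|f_n|^2\big)\le1.$$

*Taking the maximum.* The dimension $p$ of $\omega$ depends only on the model. Choose a $2^{-j}$-net of the unit ball with at most $(3\cdot2^j)^p$ points. By independence and the last display, the expected maximum of $\sum_{n\in I}V_n$ over the net is at most $\nu^{-1}p\log(3\cdot2^j)$.

Each $V_n$ is Lipschitz in $\omega$ with constant $C2^{-j/2}(1+|r_n|)$. Passing from the net to the ball therefore adds at most $C2^{-j/2}$ in expectation. Thus
$$\mathbb E\max_{|\omega|\le1}\sum_{n\in I}V_n(\omega)\le Cj2^{-j/2}.$$

*Summing over cells.* There are at most $2^{j/4}$ cells of level $j$. By (C.3) and Lemmas C.1 and C.2,
$$\mathbb E\sum_Ie_I\le C\sum_{j\ge k}j2^{-j/4}+C2^{-k/2}k^D(1+\kappa)^2\le C2^{-k/5}(1+\kappa)^2.$$
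At level $j$ we have $|\xi_n|+|\tilde\xi_n|\le2^{-j/2}(2+|r_n|+|d_n|+|s_n|)$. The remaining terms of $\sum_I\bar e_I$ therefore have expectation at most $C\sum_{j\ge k}2^{-j/2}k^{D/2}(1+\kappa)$, which obeys the same bound. ∎

*Proof of Theorem 3.2.* After Step 4, each cell has at most $C$ nonzero weights. Step 5 retains at most $Ck^D$ cells. This proves the size bound.

*Error within a cell.* The partial derivatives of $u^\alpha$ of order at most $4D$ are bounded on $[-\frac12,\frac12]^D$ by $(1+|\alpha|)^{4D}2^{4D-|\alpha|}\le C$, uniformly in $\alpha$. A cube of level $j$ has side at most $2\cdot2^{-j/(4D)}$. By Taylor's theorem, $u^\alpha$ is within $C2^{-j}$ on that cube of a polynomial of degree less than $4D$ with bounded coefficients.

The reduction in Step 4 preserves the moments of degree less than $4D$. It also preserves $\sum_{n\in I}v_n|\xi_n|$, which is at most $2\sum_{n\in I}|\xi_n|$. The reduced weights therefore satisfy
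$$\Big|\sum_{n\in I}u_n^\alpha(v_n\xi_n-\tilde\xi_n)\Big|\le C\bar e_I\qquad\text{for all }\alpha.\tag{C.4}$$
For head cells, both sides are zero. Summing over cells gives $\|v\xi-\tilde\xi\|_*\le C\sum_I\bar e_I$.

*Error from selecting cells.* The moments of $w\xi$ and $v\xi$ agree for $|\alpha|\le k$. For $|\alpha|>k$, inequality (C.4) gives $|\sum_{n\in I}v_nu_n^\alpha\xi_n|\le C\tau_I$. Step 5 preserves $\sum_I\tau_I$, so
$$\|w\xi-v\xi\|_*\le C\sum_I(\lambda_I+1)\tau_I=2C\sum_I\tau_I.$$
Combining these estimates with Lemmas C.2 and C.3 gives
$$\mathbb E\|(w-1)\xi\|_*\le C2^{-k/5}(1+\kappa)^2.\tag{C.5}$$

*Error in the log-likelihood ratio.* Apply Lemma 3.1 with $\theta'=\hat\theta$. This is allowed because the lemma holds for all pairs simultaneously. With $t=t(\theta,\hat\theta)$,
$$\log\frac{p(Y_n\mid X_n,\theta)}{p(Y_n\mid X_n,\hat\theta)}=\sum_\alpha u_n^\alpha\big(t\,\hat r_n^\top a_\alpha G_n-t^2G_n^\top b_\alpha G_n\big).$$
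Multiply by $w_n-1$ and sum over $n$. By Lemma C.1, for every $\theta$,
$$|\Lambda_w(\theta)-\Lambda(\theta)|\le C(t+t^2)\,\|(w-1)\xi\|_*\le CR^2\,\|(w-1)\xi\|_*\,(1+\Lambda(\theta)).$$

Apply Markov's inequality separately to $R^2$ and to (C.5). With probability at least $1-\delta$, the coefficient of $1+\Lambda(\theta)$ is at most $C2^{-k/5}(1+\kappa)^4\delta^{-2}$. Under the hypothesis on $k$, this is at most $\varepsilon_0=\varepsilon/4$. On that event, $\gamma=w/(1-\varepsilon_0)$ satisfies
$$-\frac{\varepsilon_0}{1-\varepsilon_0}\le\Lambda_\gamma-\Lambda\le\frac{\varepsilon_0(1+2\Lambda)}{1-\varepsilon_0},$$
which implies (2.1). ∎

*Proof of Corollary 3.4.* Conditionally on the true parameter $\theta^*$ we have $\kappa=0$, and Lemma C.1 gives $\mathbb E[\Lambda(\theta^*)\mid\theta^*]\le C$. The posterior is the conditional law of $\theta^*$ given the data, so
$$\mathbb E[\mathbb E_\pi\Lambda]=\mathbb E\Lambda(\theta^*)\le C.$$
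Thus, for a constant $C_1\ge1$, we have $2+\mathbb E_\pi\Lambda\le C_1/\delta$ with probability at least $1-\delta/2$. Apply Theorem 3.2, conditionally on $\theta^*$, with tolerance $\varepsilon\delta/C_1$ and failure probability $\delta/2$. Proposition 2.1 completes the proof. ∎

## Appendix D. Size Lower Bounds

For $y\in\{0,1\}$ and logit $h$, the log-likelihood is
$$(y-\tfrac12)h-\tfrac12\psi(h)-\log2,\qquad\psi(h)=2\log\cosh(h/2).\tag{D.1}$$
The map $h\mapsto h\sqrt{\psi(h)/h^2}$ is an odd analytic bijection of $\mathbb R$ with positive derivative. Its inverse $\chi$ is odd and analytic, and $\psi(\chi(s))=s^2$.

Equip $[0,2\pi]^D$ with the uniform probability measure, and let
$$K(x)=\prod_{i=1}^D\frac3{5-4\cos x_i}=\sum_{j\in\mathbb Z^D}2^{-\|j\|_1}e^{\mathrm i\,j\cdot x}.$$
This Poisson kernel takes values in $[3^{-D},3^D]$.

**Lemma D.1.** *If $\|\sum_{l=1}^Mv_lK(x_l-\cdot)-1\|_{L^1}\le\epsilon$ and $\epsilon$ is sufficiently small, then $M\ge c\log^D(1/\epsilon)$.*

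*Proof.* Taking Fourier coefficients gives
$$\Big|\sum_lv_le^{\mathrm i\,j\cdot x_l}-\mathbf 1\{j=0\}\Big|\le\epsilon\,2^{\|j\|_1}.$$
Consider the matrix with entries $\sum_lv_le^{\mathrm i(j-j')\cdot x_l}$, indexed by $j,j'\in\{1,\dots,k\}^D$. It has rank at most $M$, and it differs from the identity by at most $\epsilon2^{Dk}$ in each entry. It is therefore invertible when $\epsilon2^{Dk}k^D<1$, and then $M\ge k^D$. ∎

*Proof of Theorem 3.5.* Take $x\in[0,2\pi]^D$, parameters $\theta=(a,\phi)\in[-2,2]\times[0,2\pi]^D$, and
$$h(x,\theta)=\chi\big(a\sqrt{K(x-\phi)}\big).$$
Let the design be the grid $(2\pi/\ell)\{1,\dots,\ell\}^D$, so that $N=\ell^D$. Define
$$W_\gamma(\phi)=\frac1N\sum_n\gamma_nK(X_n-\phi).$$
The Fourier series of $K$ shows that $W_{\mathbf 1}=1+O(2^{-\ell})$ uniformly. By (D.1),
$$\mathcal L_\gamma(a,\phi)+\mathcal L_\gamma(-a,\phi)-2\mathcal L_\gamma(0,\phi)=-a^2N\,W_\gamma(\phi),\tag{D.2}$$
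and $\mathcal L_\gamma(0,\phi)$ does not depend on $\phi$.

(a) Take $\ell$ with $2^{-\ell}\le\sqrt\varepsilon$. Under the prior, let $\phi$ be uniform and let $a$ be independently uniform on $\{0,\pm N^{-1/2}\}$. Any two parameters in the support are at distance $t\le C$. By (C.2), $|\mathcal L(\theta)-\mathcal L(\theta^*)|\le C(1+Z)$ on the support. Hence $d\pi/d\pi_0\ge c$ with probability at least $0.9$.

On this event, suppose that $\mathrm{TV}(\pi_\gamma,\pi)\le\varepsilon$. The ratio $f=d\pi_\gamma/d\pi$, which is proportional to $e^{\mathcal L_\gamma-\mathcal L}$, satisfies $\int|f-1|\,d\pi_0\le C\varepsilon$. By Markov's inequality, outside a set of $\phi$ of measure $C\sqrt\varepsilon$, we have $|f(a,\phi)-1|\le\sqrt\varepsilon$ for all three values of $a$. For such $\phi$, equation (D.2) gives
$$|W_\gamma(\phi)-W_{\mathbf 1}(\phi)|\le C\sqrt\varepsilon.$$
For small $\varepsilon$ such $\phi$ exist. Since $\max W_\gamma\le9^D\min W_\gamma$, it follows that $W_\gamma\le C$ everywhere. Therefore $\|W_\gamma-1\|_{L^1}\le C\sqrt\varepsilon$, and Lemma D.1 applies.

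(b) Restrict the model to $a\in\{\pm1,\pm2\}$, and let the labels be fair coin flips. Then $\kappa$ is of order $\sqrt N$. Apply (C.2) in the unrestricted model with $\theta^*=(0,0)$. With probability at least $0.9$,
$$\sup_\theta\Big|\sum_n(Y_n-\tfrac12)h_n(\theta)\Big|\le C\sqrt N.$$
On this event, (D.1) shows that in the restricted model
$$\Lambda(a,\phi)=\tfrac12(a^2-1)N+O(\sqrt N)$$
uniformly. A deviance $1$-coreset therefore has $\Lambda_\gamma(\pm1,\phi)=O(\sqrt N)$ and $\Lambda_\gamma(\pm2,\phi)\ge\frac32N-O(\sqrt N)$.

By (D.2), $\Lambda_\gamma(a,\phi)+\Lambda_\gamma(-a,\phi)$ equals a constant plus $a^2NW_\gamma(\phi)$. Taking $a=1$ shows that $W_\gamma$ oscillates by $O(N^{-1/2})$. Comparing $a=2$ with $a=1$ shows that $W_\gamma\ge1-O(N^{-1/2})$. After division by its mean, $W_\gamma$ is thus within $O(N^{-1/2})$ of $1$, and Lemma D.1 applies. ∎

*Proof of Proposition 3.6.* Take $J\ge2M$ equally spaced sites $x_1,\dots,x_J$ on the unit circle, and repeat each of them $\ell$ times. Define $\theta_i^\pm$ by
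$$v=x_i,\qquad b=\cos(2\pi/J),\qquad a=\pm\frac{2}{\sqrt\ell\,\sigma(1-b)}.$$
These parameters are admissible for large $\ell$. Their logits equal $\pm2/\sqrt\ell$ at $x_i$ and zero at the other sites. Let the prior be uniform on these $2J$ parameters. By (D.1),
$$\pi(\theta_i^\pm)=\frac{e^{\pm\zeta_i}}{2\sum_j\cosh\zeta_j},\qquad\zeta_i=\frac2{\sqrt\ell}\sum_{n:X_n=x_i}(Y_n-\tfrac12).$$

Given the true parameter, as $\ell\to\infty$ the $\zeta_i$ converge in law to independent normal variables of variance one. One has mean $\pm1$ and the others are centered. A standard normal $\zeta$ has $\mathbb E\cosh\zeta=e^{1/2}<2$ and $\mathbb P(|\zeta|>\frac14)>0.8$. Choose $J$ large and then $\ell$ large. With probability at least $0.9$, we have $\sum_j\cosh\zeta_j<2J$, and more than $3J/4$ sites have $|\zeta_i|>\frac14$.

On this event, any $\gamma$ of size at most $M$ omits at least $J/4$ of those sites. At each of them, $\pi_\gamma(\theta_i^+)=\pi_\gamma(\theta_i^-)$, whereas
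$$|\pi(\theta_i^+)-\pi(\theta_i^-)|=\frac{|\sinh\zeta_i|}{\sum_j\cosh\zeta_j}\ge\frac1{8J}.$$
Summing over these sites gives $2\,\mathrm{TV}(\pi_\gamma,\pi)\ge1/32$. ∎
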